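# Undiscounted Planning for Multichain Robust Average-Reward Markov Decision Processes without Bellman Solvability

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimal long-run reward of a robust Markov decision process can vary with the initial state, and it need not admit a finite bias. Wang and Atia recently proved that undiscounted planning recovers this vector gain and an optimal controller, provided that their gain-bias Bellman system has a finite solution. We remove this hypothesis. For every finite model with compact $(s,a)$-rectangular ambiguity, both their Halpern planner and the damped iteration $x_{k+1}=(x_k+Tx_k)/2$ have Bellman displacements converging to the optimal gain, and their greedy controllers are eventually optimal. The error bounds involve only the accuracy of normalized finite-horizon values. Our main tool is a new estimate for averaged orbits in finite dimension. It gives the Krasnosel'skii–Mann iteration the residual rate $O(n^2/k)$ in $\ell_\infty^n$, whereas the sharp dimension-free rate is $O(1/\sqrt k)$. It also shows that, for any finite-state Shapley operator with bounded rewards, damped displacements converge exactly when the asymptotic value exists. Finally, we prove that no valid stopping rule can be based on Bellman evaluations alone, even for solvable models, while a gain-face oracle permits certified stopping on every compact model.

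## 1 Introduction

A robust Markov decision process (MDP) evaluates each policy against the least favorable transition law in an ambiguity set [3, 4]. Under the average-reward criterion, the resulting value, or gain, is a vector, because different initial states can lead to recurrent classes with different reward rates [2].

There are two ways to read this vector from iterates of the Bellman operator $T$. The normalized value $T^k0/k$ averages over the whole computation. The displacement $Tx-x$ refers to one iterate, and it is the displacement that controls the controller greedy at $x$. Convergence of the first quantity is only Cesàro convergence of the second. The usual way to close this gap is to compare the iterates with a solution of the gain-bias equations. With curved ambiguity sets, that solution may not exist. It is already missing for a three-state model with one KL ball [1, Example 4].

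Earlier results divide along this line. Normalized discounted and finite-horizon values converge for all compact $(s,a)$-rectangular models [5, 1]. Displacement guarantees are known for finite nominal MDPs [7, 8, 9, 11] and for stochastic games with an additive eigenvector [10], and in these settings a bias exists. The strongest robust result we know is that of Wang and Atia [1, Theorem 6.1]. It allows a vector gain, but it assumes that their vector Bellman system is solvable, and it does not tell the planner when to stop. For one unsolvable model they report numerical convergence without a proof [1, Appendix B.6]. This raises the following question: *does undiscounted planning succeed on every compact model, and can its success be certified?* Our contributions answer both parts.

**An inverse-linear bound for averaged orbits.** We bound the increments of a nonexpansive orbit in terms of its diameter and the dimension. For a polyhedral norm with $\nu$ facets, the Krasnosel'skii–Mann residual is $O(\nu^2/k)$, uniformly over all nonexpansive maps. The estimate has a one-sided form that needs no fixed point (Section 3).

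**From normalized values to displacements.** For every Shapley operator with bounded rewards, the asymptotic value exists if and only if damped displacements converge. Both are equivalent to convergence of undamped increments over a period depending only on the number of states. This covers definable $s$-rectangular ambiguity and finite concurrent stochastic games (Section 4).

**Planning on all compact models.** Every conclusion of [1, Theorem 6.1] holds without its solvability hypothesis. The same conclusions hold for damped value iteration, which needs no anchor, gain estimate, or preset budget. Our bounds recover the rates of [1], extend its $O(1/N)$ rate from polytopes to all support-gap models, and establish the upper bound suggested by its KL experiment (Section 5).

**The information needed to stop.** No algorithm using only Bellman evaluations can always halt with a near-optimal controller. An oracle that minimizes gain first and bias second suffices for every compact model (Section 6).

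*Roadmap.* Section 2 fixes the model and states the value results that we use. Section 3 gives the orbit estimate, and Section 4 applies it to Shapley operators. Section 5 contains the main planning theorem. Section 6 treats stopping. Complete proofs are in the appendices.

## 2 Problem Formulation and Preliminaries

The states are $S=\{1,\dots,n\}$. At state $i$ the controller picks an action $a$ from a finite nonempty set $A(i)$ and earns $r_{ia}$. Nature then picks the law of the next state from a nonempty compact set $\mathcal U_{ia}$ of probability vectors. Convexity is not assumed. Put $R:=\max_{i,a}|r_{ia}|$. We write $\|\cdot\|$ for the supremum norm, $\mathsf t(x):=\max_i x_i$, and $\operatorname{sp}(x):=\mathsf t(x)+\mathsf t(-x)$. Vectors are ordered coordinatewise.

**Dynamic programming operators.** Let $\Pi_D$ be the finite set of deterministic stationary controllers, and let $m_{ia}(x):=\min_{p\in\mathcal U_{ia}}p^\top x$. For $\pi\in\Pi_D$ and a kernel $q=(q_{ia})$, define
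$$
(Tx)_i:=\max_{a}\{r_{ia}+m_{ia}(x)\},\quad
(T^\pi x)_i:=r_{i,\pi(i)}+m_{i,\pi(i)}(x),\quad
(H_qx)_i:=\max_a\{r_{ia}+q_{ia}^\top x\}.
$$
A controller $\pi$ is *greedy at* $x$ if $T^\pi x=Tx$.

**Shapley operators.** A map $T:\mathbb R^n\to\mathbb R^n$ is a *Shapley operator with reward bound* $R$ if it is monotone, additively homogeneous ($T(x+c\mathbf 1)=Tx+c\mathbf 1$), and satisfies
$$
\|T(cx)-cTx\|\le R|c-1|\qquad(x\in\mathbb R^n,\ c\ge0).\tag{1}
$$
Such a map satisfies $\mathsf t(Tx-Ty)\le\mathsf t(x-y)$, so it is nonexpansive. These properties hold whenever each coordinate is built by suprema and infima from expressions $r+p^\top x$, with $|r|\le R$ and $p$ a probability vector. In particular, they hold for the robust Bellman operator.

**Known value results.** Let $g^\pi$ be the worst-case average reward of $\pi$ against history-dependent nature, and let $g$ be the optimal robust gain. The *loss* of $\pi$ is $\|g-g^\pi\|$. We use three facts.

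- **(V1)** $(T^\pi)^k0/k\to g^\pi$ and $T^k0/k\to g=\max_{\pi\in\Pi_D}g^\pi$ [5], [1, Theorems 3.1–3.2].
- **(V2)** Let $d(q)$ be the optimal gain of the nominal MDP with kernel $q$. Then $H_q^k0-kd(q)$ is bounded [2, Chapter 9]. For each $\delta>0$, some $q\in\prod_{i,a}\mathcal U_{ia}$ satisfies $d(q)\le g+\delta\mathbf 1$ [1, Theorem 3.2].
- **(V3)** For a Shapley operator with bounded rewards and $t>0$, let $z_t$ be the unique solution of $Tz-z=z/t$. Thus $z_t/t$ is the normalized discounted value for the discount factor $t/(t+1)$. Then $z_t/t$ converges as $t\to\infty$ if and only if $T^k0/k$ converges, and the limits agree [6, Theorem 1.2].

**Active actions and the vector Bellman system.** Dividing $T^{k+1}0=T(T^k0)$ by $k$ and passing to the limit gives $g_i=\max_am_{ia}(g)$. An action is *active* at $i$ if $m_{ia}(g)=g_i$. Let $\Delta$ be the smallest value of $g_i-m_{ia}(g)$ over inactive pairs, with $\Delta:=+\infty$ if there are none. Write $F_{ia}(f):=\arg\min_{p\in\mathcal U_{ia}}p^\top f$ for the *gain face* of a vector $f$. The vector Bellman system of [1] is *solvable* if some finite $h$ satisfies
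$$
g_i+h_i=\max_{a\text{ active}}\ \min_{p\in F_{ia}(g)}\{r_{ia}+p^\top h\}\qquad(i\in S).\tag{2}
$$
We do not assume this.

## 3 Averaged orbits in finite dimension

The following estimate concerns a finite sequence and mentions no operator. This lets us apply it to orbits that drift.

**Theorem 3.1 (Orbit estimate).** *Let $\lambda\in\{\frac12,1\}$ and $y_0,\dots,y_K\in\mathbb R^n$ with $K\ge1$. Define $w_j$ by $y_{j+1}=(1-\lambda)y_j+\lambda w_j$. Suppose that*
$$
\mathsf t(w_b-w_a)\le\mathsf t(y_b-y_a)\quad(0\le a\le b<K),\qquad
\mathsf t(y_b-y_a)\le D\quad(0\le a\le b\le K).\tag{3}
$$
*Then, for $a\ge0$, $m\ge1$, and $a+m\le K$,*
$$
\mathsf t(y_{a+m}-y_a)\le\frac{8n^2Dm}{a+4n^2m}+\sigma,
$$
*where $\sigma=0$ if $\lambda=\frac12$, and $\sigma=n\max\{0,\mathsf t(y_1-y_0)\}$ if $\lambda=1$.*

*Proof sketch.* Among $n+1$ increments of equal length $m$, two attain their maximum in the same coordinate. Exchanging their endpoints bounds their sum by two increments of lengths $m+j$ and $m-j$. For $m\ge n$, we can arrange that $j\ge m/(2n)$. For $m<n$, damping gives a similar inequality with $j=1$. A concave function of $m/a$ is a barrier for both inequalities. Appendix B gives the proof. ∎

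**Corollary 3.2 (Krasnosel'skii–Mann rate).** *Let $|x|=\max_{1\le l\le\nu}\ell_l(x)$ be a norm, with each $\ell_l$ linear. Let $G$ be a nonexpansive self-map of a convex set, with a fixed point $x^*$. Then the iterates $x_{k+1}=(x_k+Gx_k)/2$ satisfy*
$$
|Gx_k-x_k|\le\frac{32\nu^2\,|x_0-x^*|}{k+4\nu^2}.
$$

*Proof.* Apply Theorem 3.1 in $\mathbb R^\nu$ to $y_j=(\ell_l(x_j))_l$, with $D=2|x_0-x^*|$, $a=k$, and $m=1$. ∎

**Remark 1.** In general normed spaces, the sharp uniform rate is $1/\sqrt k$ [12, 13, 14]. Finite dimension alone does not improve it: a Euclidean rotation by the angle $1/\sqrt k$ has residual of that order at step $k$. Dependence on the dimension is also necessary. For the cyclic shift on $\ell_\infty^n$, started at $(\cos(2\pi j/n))_j$, the residual at $k=n^2$ has order $n/k$.

## 4 Bellman displacements of Shapley operators

Given a Shapley operator $T$ and a vector $g$, define
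$$
x_0:=0,\qquad x_{k+1}:=\tfrac12(x_k+Tx_k),\qquad
\rho_k:=\max_{k/2\le j\le k+1}\Big\|\frac{2x_j}{j}-g\Big\|\quad(k\ge1).\tag{4}
$$
Let $\tau_n$ be the least common multiple of $1,2,\dots,\binom n{\lfloor n/2\rfloor}$.

**Theorem 4.1 (Displacement convergence).** *Let $T$ be a Shapley operator with reward bound $R$, and let $g\in\mathbb R^n$ be arbitrary. For every $k\ge1$,*
$$
\|Tx_k-x_k-g\|\le\rho_k+32n\sqrt{R\rho_k}.\tag{5}
$$
*Moreover, the following statements are equivalent:*

1. $T^k0/k\to g$;
2. $\rho_k\to0$;
3. $Tx_k-x_k\to g$;
4. $T^{k+\tau_n}0-T^k0\to\tau_n g$.

*Proof sketch.* By (1), the normalized iterates satisfy (3) near time $k$, up to an error of order $(b-a)/k^2$. Subtracting a quadratic function of time removes this error. Theorem 3.1, on a window of length $\theta k$, then bounds the displacement error by $\rho_k+16n^2\rho_k/\theta+16R\theta$. Without damping, the same argument shows that limits of the recentered orbit are bounded two-sided orbits. Such orbits are periodic. See Appendix C. ∎

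**Remark 2.** Statement 1 holds whenever $T$ is definable in an o-minimal structure [17]. The theorem therefore applies to all finite concurrent stochastic games, and to $s$-rectangular robust MDPs with semialgebraic or KL ambiguity. Statement 1 can fail for games with compact action sets [18], and then the displacements have no limit.

## 5 Planning without a finite Bellman certificate

We return to the robust MDP of Section 2, with $g$ its optimal gain, and consider two planners.

> **Algorithm 1: Damped robust value iteration.**
> Start from $x_0=0$. At each step $k$, compute $Tx_k$, output a controller greedy at $x_k$, and set $x_{k+1}=(x_k+Tx_k)/2$.

> **Algorithm 2: Approximately shifted Halpern iteration** [9, 1].
> Given a budget $N$, set $z_0=T^N0$ and $\widehat g_N=z_0/N$. For $0\le t<N$, set
> $$z_{t+1}=\tfrac2{t+3}z_0+\tfrac{t+1}{t+3}(Tz_t-\widehat g_N).$$
> Output $Z_N=z_N$ and a controller greedy at $Z_N$.

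We measure the first planner by $\rho_k$ from (4), and the second by
$$
\beta_N:=\frac1N\max_{0\le j\le2N}\|T^j0-jg\|.
$$

**Theorem 5.1 (Planning on all compact models).** *For every finite robust MDP with compact $(s,a)$-rectangular ambiguity, $\rho_k\to0$ and $\beta_N\to0$, and the following bounds hold.*

*(a) Algorithm 1 satisfies (5) for all $k\ge1$. Whenever $8R/k+2\rho_k<\Delta$,*
$$
Tx_k-x_k\ge g-32n^2\rho_k\mathbf 1,
$$
*and every controller greedy at $x_k$ has loss at most $32n^2\rho_k$. If also $p^\top g=g_i$ for every active pair $(i,a)$ and every $p\in\mathcal U_{ia}$, then $\|Tx_k-x_k-g\|\le32n^2\rho_k$.*

*(b) Whenever $N\ge2$ and $4R/N+40\beta_N<\Delta$, Algorithm 2 satisfies*
$$
\|\widehat g_N-g\|\le\beta_N,\qquad
\|Z_N/N-g\|\le20\beta_N,\qquad
\|TZ_N-Z_N-g\|\le83\beta_N,
$$
*and every controller greedy at $Z_N$ has loss at most $83\beta_N$.*

*Hence the displacements of both planners converge to $g$. Beyond a finite index, every greedy output of either planner is optimal from all initial states against history-dependent nature.*

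*Proof sketch.* Late iterates point in the direction $g$, so their greedy actions are active. Against an active action, nature cannot lower the continuation gain. This gives the one-sided comparison (3) exactly, and Theorem 3.1 yields (a). For (b), the same monotonicity compares the recentered operator at time $N$ with the operators at earlier and later times. We use this to build an approximate fixed point from finite-horizon values, which replaces the bias in the Halpern analysis. Appendix D gives the proof. ∎

**Rates in concrete regimes.** For a solution $h$ of (2), the analysis in [1] uses the affine defect $\omega_h(t):=\|T(h+tg)-h-(t+1)g\|$. Our moduli recover its rates and also cover further cases.

**Proposition 5.2 (Rates and sharpness).**

*(A) If $h$ solves (2) and $\omega_h(t)=O(t^{-\alpha})$, then $\rho_N$ and $\beta_N$ are $O(N^{-\alpha})$, $O(\log N/N)$, or $O(1/N)$ for $0<\alpha<1$, $\alpha=1$, or $\alpha>1$, respectively.*

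*(B) If the positive entries of feasible rows are bounded away from zero, then $\beta_N=O(1/N)$.*

*(C) For the unsolvable KL model of [1, Example 4], $\beta_N=O(\sqrt{\log N/N})$.*

*(D) There are polytopic models with $n=4$, $R=2$, and $\Delta=+\infty$, and indices $k$, for which $\rho_k>0$ is arbitrarily small and $\mathsf t(Tx_k-x_k-g)\ge\sqrt{\rho_k}/8$.*

By (D), the exponent $1/2$ in (5) cannot be raised uniformly over models. The one-sided bound in Theorem 5.1(a), which governs the controller's loss, avoids the square root.

**Remark 3 (Nominal multichain MDPs).** The additional condition in Theorem 5.1(a) holds if the gain is constant or the row sets are singletons. A nominal MDP has a vector $h$ with $T(h+tg)=h+(t+1)g$ for all $t\ge0$ [2, Section 9.1], and then $\rho_k\le4\operatorname{sp}(h)/k$. Its displacement error is thus at most $128n^2\operatorname{sp}(h)/k$ once $k\Delta>8R+8\operatorname{sp}(h)$. For $k\gg n^4$, this improves the $O(\operatorname{sp}(h)/\sqrt k)$ bound for the same algorithm in [8, Theorem 1].

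## 6 Certificates and stopping

Theorem 5.1 does not say how to recognize a good output. Whether this is possible depends on the access to the model. A *Bellman oracle* receives $x$ and returns all the numbers $m_{ia}(x)$. A *gain-face oracle* receives $(i,a,f,h)$ and returns a minimizer of $p^\top h$ over $F_{ia}(f)$. Algorithms know the states, actions, and rewards, and they use exact real arithmetic.

Call $(f,h)$ a *lower certificate* for $\pi\in\Pi_D$ if
$$
f_i\le m_{i,\pi(i)}(f)\quad(i\in S),\qquad f+h\le T^\pi h.\tag{6}
$$
These inequalities imply $f\le g^\pi$ (Lemma D.1).

**Theorem 6.1 (Certified stopping).**

*(a) No randomized algorithm with a Bellman oracle halts almost surely on every model and returns, with probability at least $2/3$, a controller in $\Pi_D$ with loss below $1/6$. This remains true for solvable four-state models with convex semialgebraic row sets.*

*(b) There is a deterministic algorithm with a gain-face oracle that halts for every compact model and every $\delta>0$. It returns a controller $\pi$, a rational lower certificate $(f,h)$ for $\pi$, and a kernel $q$ with $q_{ia}\in\operatorname{co}\mathcal U_{ia}$, such that*
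$$
f\le g^\pi\le g\le d(q)\le f+\delta\mathbf 1.
$$

*Proof sketch.* In (a), the gain is determined by an extreme point of a row set that no linear objective exposes. Finitely many queries cannot detect its removal. For (b), Theorem 5.1 supplies nearly tight lower certificates, and a lattice property of the first inequality in (6) makes them rational. Gain-face queries explore each support pattern separately and supply the kernel. See Appendix F. ∎

Thus the existential budget in [1, Theorem 6.1] cannot be replaced by a stopping test that uses only its oracle. In contrast, finite two-sided certificates of any positive accuracy exist even when (2) has no solution.

## 7 Conclusion

A finite bias is unnecessary for undiscounted planning in compact $(s,a)$-rectangular robust MDPs. In finite dimension, convergence of normalized values already forces convergence of damped Bellman displacements, and rectangularity turns this into eventual optimality of greedy controllers. Certifying the output requires more information than the Bellman operator provides.

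**Limitations.** The moduli $\rho_k$ and $\beta_N$ are not observable, and they admit no common algebraic rate [1, Proposition G.3]. The best dimension factor in Corollary 3.2 is undetermined between linear and quadratic. The procedure in Theorem 6.1(b) is an exhaustive search with no complexity bound. For $s$-rectangular models we obtain displacement convergence only, since optimal stationary controllers may not exist there [5].

---

**Appendix organization.** Appendix A discusses related work and the origin of the techniques. Appendices B, C, and D prove Theorems 3.1, 4.1, and 5.1. Appendix E proves the concrete rates, and Appendix F proves the stopping theorem.

## A Related work

**Undiscounted value iteration.** Schweitzer and Federgruen [7] describe the asymptotic and periodic behavior of value iteration in finite multichain MDPs. Nonasymptotic bounds for damped and anchored versions appear in [8, 9]. Damped iteration converges geometrically under a unichain assumption [10] or a sharpness condition [11], with ratios that depend on the transition data. All these analyses use a bias, which can be absent when action sets are compact [26]. The constant payoff property of finite stochastic games [25] is related to Theorem 4.1, but it concerns rewards accumulated over a positive fraction of the horizon.

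**Robust planning.** The closest work is [1]. We take from it the robust form of Algorithm 2, its Halpern estimate near an approximate fixed point, and the idea of identifying active actions before bounding the loss. The construction of a comparison point without a bias and the analysis of Algorithm 1 are new. Taking coordinatewise extrema along an orbit, as in Appendix D, is a standard device of nonlinear Perron–Frobenius theory [23].

**Averaged maps and polyhedral geometry.** Expanding an averaged iterate in earlier operator values, as in Step 3 of Appendix B, comes from [12, 13]. The endpoint exchange in Step 2 is the elementary $\ell_\infty^n$ form of Dress's criterion for finite combinatorial dimension [21]. That notion of dimension also underlies the exclusion of parabolic automorphisms of Helly graphs [22]. We know of no earlier use of it to obtain a fixed-point rate.

**Stopping criteria.** Certified algorithms are available under polytopic or constant-support assumptions [16]. For nonnegative total rewards, Heck et al. [15] recently obtained one for general compact sets using only a Bellman oracle. Theorem 6.1(a) shows that this has no average-reward analogue. The inequalities (6) are the constraints of the classical multichain linear program [24], written for nature's problem.

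## B Proof of Theorem 3.1: the orbit estimate

Put $C:=4n^2$ and
$$
\phi(a,m):=\mathsf t(y_{a+m}-y_a),\qquad \Phi(a,m):=\frac{2DCm}{a+Cm},\qquad\Phi(0,0):=0.
$$
Note that $D\ge0$ and that $\Phi$ is nonincreasing in $a$. We must show that $\phi\le\Phi+\sigma$. Sublinearity of $\mathsf t$ and (3) give
$$
\phi(a+1,m)\le\phi(a,m)\qquad(a+m<K).\tag{7}
$$

*Step 1: a barrier inequality.* Suppose that $Cm<a$, $0\le s<a$, $1\le j\le m$, and $Cj^2\ge2ms$. We claim that
$$
\tfrac12\Phi(a-s,m+j)+\tfrac12\Phi(a-s,m-j)\le\Phi(a,m).\tag{8}
$$
Let $L:=a-s+Cm$, so that $Cj<L<2a$. Since $\Phi(a,m)=2D\big(1-\frac a{a+Cm}\big)$, it suffices to check that
$$
\frac{(a-s)L}{L^2-C^2j^2}\ge\frac a{L+s}.
$$
After clearing denominators, the difference between the two sides is
$$
(a-s)L(L+s)-a(L^2-C^2j^2)=aC^2j^2-LCms\ge aC(Cj^2-2ms)\ge0.
$$

We now prove $\phi(a,m)\le\Phi(a,m)+\sigma$ for all $a,m\ge0$ with $a+m\le K$, by induction on $2a+m$. If $m=0$, then $\phi=0$. If $m\ge1$ and $Cm\ge a$, then $\Phi\ge D\ge\phi$. Assume from now on that $m\ge1$ and $Cm<a$.

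*Step 2: long increments.* Suppose that $m\ge n$. Put $h:=\lfloor m/n\rfloor$ and $s:=nh$, so that $m/2\le s\le m<a$. For each of the $n+1$ times $\alpha\in\{a,a-h,\dots,a-nh\}$, choose a coordinate attaining $\phi(\alpha,m)$. Two times $\alpha<\alpha'$ receive the same coordinate. Let $j:=\alpha'-\alpha\in[h,s]$. In that coordinate, evaluate the identity
$$
(y_{\alpha+m}-y_\alpha)+(y_{\alpha'+m}-y_{\alpha'})=(y_{\alpha'+m}-y_\alpha)+(y_{\alpha+m}-y_{\alpha'}).
$$
Together with (7), this gives
$$
2\phi(a,m)\le\phi(\alpha,m)+\phi(\alpha',m)\le\phi(\alpha,m+j)+\phi(\alpha',m-j).
$$
Both pairs on the right have induction index $\alpha+\alpha'+m<2a+m$, and $\alpha,\alpha'\ge a-s$. Hence
$$
\phi(a,m)\le\tfrac12\Phi(a-s,m+j)+\tfrac12\Phi(a-s,m-j)+\sigma.
$$
Since $Cj^2\ge4s^2\ge2ms$, inequality (8) finishes this case.

*Step 3: short increments.* Suppose that $m<n$. If $\lambda=1$, subadditivity and (7) give $\phi(a,m)\le m\phi(0,1)\le\sigma$.

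Let $\lambda=\frac12$ and $b:=a+m-1$. The recursion gives
$$
y_{a+m}-y_a=\tfrac12(y_b-y_a)+\tfrac12(w_b-y_a),\qquad
y_a=\sum_{l=1}^a2^{-l}w_{a-l}+2^{-a}y_0.\tag{9}
$$
For real $l\ge0$, define
$$
\psi(l):=\frac{2DC(m-1+l)}{a+C(m-1)+(C-1)l}.
$$
Its derivative is $2DC(a+m-1)$ divided by the square of the denominator. So $\psi$ is nondecreasing and concave, and $\psi(a)=2D$.

For $1\le l\le a$, condition (3) and the induction hypothesis give
$$
\mathsf t(w_b-w_{a-l})\le\phi(a-l,m-1+l)\le\Phi(a-l,m-1+l)=\psi(l).
$$
Also $w_b-y_0=(y_{b+1}-y_b)+(y_{b+1}-y_0)$, so $\mathsf t(w_b-y_0)\le2D\le\psi(l)$ for every $l>a$. Using (9), the identity $2^{-a}=\sum_{l>a}2^{-l}$, and Jensen's inequality, we obtain
$$
\mathsf t(w_b-y_a)\le\sum_{l\ge1}2^{-l}\psi(l)\le\psi(2)=\Phi(a-2,m+1).
$$
Here $a>C\ge4$. The induction hypothesis also gives $\phi(a,m-1)\le\Phi(a-2,m-1)$. Substitute both bounds into (9). Since $C\ge4m$, inequality (8) applies with $s=2$ and $j=1$, and it yields $\phi(a,m)\le\Phi(a,m)$. ∎

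## C Proof of Theorem 4.1: displacement convergence

Taking $c=0$ in (1) gives $\|T0\|\le R$. If $R=0$, all iterates vanish and the theorem is immediate. Assume $R>0$.

Steps 1 and 2 treat damped and undamped iteration together. For $\lambda\in\{\frac12,1\}$, put
$$
x_0:=0,\qquad x_{k+1}:=x_k+\lambda(Tx_k-x_k),\qquad u_k:=\frac{x_k}{\lambda k}\quad(k\ge1).
$$
The update map is nonexpansive, so $\|Tx_k-x_k\|\le R$. Since $u_k$ is the average of the first $k$ displacements,
$$
\|u_k\|\le R,\qquad\|u_{k+1}-u_k\|\le\frac{2R}{k+1},\qquad
Tx_k-x_k=u_{k+1}+k(u_{k+1}-u_k).\tag{10}
$$

*Step 1: the normalized iterates almost satisfy (3).* By (10),
$$
\bar w_k:=u_k+\frac{u_{k+1}-u_k}\lambda=\frac{Tx_k}{\lambda k}-\frac{u_{k+1}}{\lambda k}.
$$
Fix a sign $\varsigma\in\{-1,1\}$ and times $1\le a\le b$. Apply (1) to $x_b$ with $c=a/b$, compare $T(cx_b)$ with $Tx_a$, and divide by $\lambda a$. This gives
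$$
\mathsf t\Big(\varsigma\Big(\frac{Tx_b}{\lambda b}-\frac{Tx_a}{\lambda a}\Big)\Big)\le\mathsf t\big(\varsigma(u_b-u_a)\big)+\frac R\lambda\Big(\frac1a-\frac1b\Big).
$$
For the remaining term, (10) gives
$$
\Big\|\frac{u_{k+2}}{k+1}-\frac{u_{k+1}}k\Big\|\le\frac{2R}{(k+1)(k+2)}+\frac R{k(k+1)}\le3R\Big(\frac1k-\frac1{k+1}\Big).
$$
Summing over $a\le k<b$ and combining the two bounds, we obtain
$$
\mathsf t\big(\varsigma(\bar w_b-\bar w_a)\big)\le\mathsf t\big(\varsigma(u_b-u_a)\big)+\frac{4R(b-a)}{\lambda ab}.\tag{11}
$$

*Step 2: remove the error.* Fix integers $k,m\ge1$ and $0\le s\le k/2$. Put $\kappa:=16R/k^2$ and
$$
y_j:=\varsigma u_{k-s+j}-\tfrac\kappa2j(j-1)\mathbf 1\qquad(0\le j\le s+m).
$$
The associated vectors in Theorem 3.1 are
$$
w_j=\varsigma\bar w_{k-s+j}-\tfrac\kappa2j(j-1)\mathbf 1-\tfrac\kappa\lambda j\mathbf 1.
$$
At times at least $k/2$, the error in (11) is at most $\kappa(b-a)/\lambda$. The last term of $w_j$ cancels it. Since $j(j-1)$ is nondecreasing on the nonnegative integers, (3) holds with
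$$
D:=\max_{k-s\le a,b\le k+m}\|u_b-u_a\|.
$$
Apply Theorem 3.1 to $y_{s+m}-y_s$ for both signs. The quadratic term contributes at most $\kappa m(s+m-1)$, so
$$
k\|u_{k+m}-u_k\|\le\frac{8n^2Dmk}{s+1}+\frac{16Rm(s+m-1)}k+\sigma',\tag{12}
$$
where $\sigma'=0$ if $\lambda=\frac12$. If $\lambda=1$, we may take $\sigma'=4nR$, because $\|y_1-y_0\|\le4R/k$ by (10).

*Step 3: the damped iteration.* Take $\lambda=\frac12$, $m=1$, and $s=\lfloor\theta k\rfloor$ with $0<\theta\le\frac12$. Then $D\le2\rho_k$, and (10) and (12) give
$$
\|Tx_k-x_k-g\|\le\rho_k+16n^2\rho_k/\theta+16R\theta.
$$
The choice $\theta=n\sqrt{\rho_k/R}$ proves (5) if this number lies in $(0,\frac12]$. If it is zero, let $\theta\downarrow0$. If it exceeds $\frac12$, the bound $\rho_k+2R$ from (10) already implies (5).

The map $G:=(I+T)/2$ is a Shapley operator with reward bound $R/2$. Moreover, $Tz-z=z/t$ is equivalent to $Gz-z=z/(2t)$. Applying (V3) to both maps shows that $T^k0/k\to g$ if and only if $G^k0/k\to g/2$. Thus statements 1 and 2 are equivalent. Inequality (5) gives $2\Rightarrow3$. Cesàro averaging gives $3\Rightarrow2$ and $4\Rightarrow1$.

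*Step 4: the undamped iteration.* Assume statement 1 and take $\lambda=1$, so that $x_k=T^k0$ and $u_k\to g$. In (12), fix $m$, take $s=\lfloor\theta k\rfloor$, let $k\to\infty$, and then let $\theta\downarrow0$. Since
$$
x_{k+m}-x_k-mg=k(u_{k+m}-u_k)+m(u_{k+m}-g),
$$
we obtain $\limsup_k\|x_{k+m}-x_k-mg\|\le4nR$. Shifting $k$ extends this to every $m\in\mathbb Z$.

The maps $y\mapsto T(x_k+y)-x_k-g$ are nonexpansive and uniformly bounded at $0$. Hence every sequence of indices tending to infinity has a subsequence along which the limits
$$
\zeta_m:=\lim(x_{k+m}-x_k-mg)\quad(m\in\mathbb Z),\qquad
Wy:=\lim\big(T(x_k+y)-x_k-g\big)\quad(y\in\mathbb R^n)
$$
all exist. The map $W$ is monotone and additively homogeneous. Also $\zeta_0=0$ and $\|\zeta_m\|\le4nR$.

For fixed $m$, put $c:=k/(k+m)$. Along the subsequence,
$$
cx_{k+m}=x_k+\zeta_m+o(1),\qquad cTx_{k+m}=x_k+g+\zeta_{m+1}+o(1).
$$
Since $c\to1$, condition (1) gives $W\zeta_m=\zeta_{m+1}$.

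We use the following theorem [19, 20]. If a monotone, additively homogeneous self-map of $\mathbb R^n$ has a bounded orbit, then each of its orbits converges to a periodic orbit of period at most $\binom n{\lfloor n/2\rfloor}$. Thus every orbit of $V:=W^{\tau_n}$ converges to a fixed point of $V$.

Let $y$ be the limit of $\zeta_{-j\tau_n}$ along some sequence $j\to\infty$. Along that sequence,
$$
\|\zeta_0-V^jy\|\le\|\zeta_{-j\tau_n}-y\|\to0.
$$
So $\zeta_0$ is fixed by $V$, which means $\zeta_{\tau_n}=0$. The initial sequence of indices was arbitrary, and statement 4 follows. ∎

## D Proof of Theorem 5.1: planning without solvability

By (V1), $\beta_N\to0$. By (V1) and Theorem 4.1, $\rho_k\to0$ and (5) holds.

Let $T_g$ be the Bellman operator restricted to active actions, with their row sets unchanged. Every row of an active action at $i$ satisfies $p^\top g\ge g_i$. Therefore
$$
T_g(x+tg)\ge T_gx+tg\qquad(x\in\mathbb R^n,\ t\ge0).\tag{13}
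$$

### D.1 Lower certificates and greedy controllers

**Lemma D.1.**

*(i) A lower certificate $(f,h)$ for $\pi$ satisfies $(T^\pi)^j0\ge jf-\operatorname{sp}(h)\mathbf 1$ for all $j\ge0$. Hence $f\le g^\pi$.*

*(ii) Suppose that $t>0$ and $t\Delta>2R+2\|x-tg\|$. Then all greedy actions at $x$ are active, so $Tx=T_gx$. If also $Tx-x\ge g-\eta\mathbf 1$, then every controller greedy at $x$ has loss at most $\eta$.*

*Proof.* For (i), the inequalities (6) give $T^\pi(h+jf)\ge T^\pi h+jf\ge h+(j+1)f$. By induction, $(T^\pi)^jh\ge h+jf$. Now use $0\ge h-\mathsf t(h)\mathbf 1$ and (V1).

For (ii), the score $r_{ia}+m_{ia}(x)$ differs from $t\,m_{ia}(g)$ by at most $R+\|x-tg\|$. Thus every active action has a strictly larger score than every inactive one. For a greedy $\pi$, the pair $(g-\eta\mathbf 1,x)$ is then a lower certificate, so $g-\eta\mathbf 1\le g^\pi\le g$. ∎

### D.2 Damped value iteration

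Assume that $8R/k+2\rho_k<\Delta$. For $\lceil k/2\rceil\le j\le k+1$, put
$$
y_j:=\tfrac j2g-x_j,\qquad w_j:=\big(\tfrac j2+1\big)g-Tx_j.
$$
Then $\|y_j\|\le j\rho_k/2$, and $y_{j+1}=(y_j+w_j)/2$ for $j\le k$. Lemma D.1(ii) applies with $t=j/2$, so $Tx_j=T_gx_j$ throughout this range.

Let $a\le b$ lie in the range, and put $c:=\mathsf t(y_b-y_a)$. Then $x_b\ge x_a+\frac{b-a}2g-c\mathbf 1$. Monotonicity and (13) give
$$
Tx_b\ge Tx_a+\tfrac{b-a}2g-c\mathbf 1,
$$
which says that $\mathsf t(w_b-w_a)\le c$. After shifting the indices by $\lceil k/2\rceil$, condition (3) therefore holds with $D=(k+1)\rho_k$. Theorem 3.1 yields
$$
\mathsf t\big(g-(Tx_k-x_k)\big)=2\,\mathsf t(y_{k+1}-y_k)\le\frac{16n^2(k+1)\rho_k}{\lfloor k/2\rfloor+4n^2}\le32n^2\rho_k.
$$
Lemma D.1(ii) gives the loss bound.

Under the additional condition in (a), equality holds in (13). The same argument then applies to $-y_j$ and $-w_j$, and it gives the two-sided bound.

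### D.3 Halpern iteration

Put $B:=N\beta_N$. Assume that $N\ge2$ and $N\Delta>4R+40B$. Let $M:=\lfloor N/2\rfloor\ge N/3$.

*Step 1: freeze the operator at time $N$.* Define
$$
K_ty:=T_g(y+tg)-(t+1)g,\qquad y_j:=T^j0-jg.
$$
Each $K_t$ is monotone and additively homogeneous, and $K_ty$ is nondecreasing in $t$ by (13). For $j\le2N$ we have $\|y_j\|\le B$. Lemma D.1(ii) gives $y_{j+1}=K_jy_j$ for $N/2\le j<2N$.

Write $K:=K_N$. For $0\le m\le M$, it follows that
$$
K^my_N\le y_{N+m},\qquad K^my_{N-m}\ge y_N.
$$
By nonexpansiveness, $\|K^m0\|\le2B$ for these $m$.

*Step 2: construct an approximate fixed point.* Let $\eta:=2B/M$, and define coordinatewise
$$
\ell:=\max_{0\le m<M}(K^m0+m\eta\mathbf 1),\qquad u:=\min_{0\le m<M}(K^m0-m\eta\mathbf 1).
$$
Then $0\le\ell\le4B\mathbf 1$ and $-4B\mathbf 1\le u\le0$. Since $K^M0+M\eta\mathbf 1\ge0$, monotonicity gives
$$
K\ell\ge\max_{1\le m\le M}(K^m0+m\eta\mathbf 1)-\eta\mathbf 1\ge\ell-\eta\mathbf 1.
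$$
Symmetrically, $Ku\le u+\eta\mathbf 1$.

Consider the monotone contraction $G:=\frac M{M+1}K$. Because $u+6B\mathbf 1\ge M\eta\mathbf 1$, we have $G(u+6B\mathbf 1)\le u+6B\mathbf 1$. Likewise, $G(\ell-6B\mathbf 1)\ge\ell-6B\mathbf 1$. The fixed point $z$ of $G$ lies between these two vectors. Hence
$$
\|z\|\le6B,\qquad\|Kz-z\|=\|z\|/M\le18\beta_N.
$$
Put $z_*:=Ng+z$. Lemma D.1(ii) gives $Tz_*=T_gz_*$, so
$$
\|T^N0-z_*\|\le7B,\qquad\|Tz_*-z_*-g\|\le18\beta_N.
$$

*Step 3: apply the Halpern estimate.* We use [1, Lemma G.1]. Let $F$ be nonexpansive and $z_{t+1}=\frac2{t+3}z_0+\frac{t+1}{t+3}Fz_t$. If $\|z_0-z_*\|\le D$ and $\|Fz_*-z_*\|\le e$, then
$$
\|z_N-z_*\|\le D+\frac N3e,\qquad\|Fz_N-z_N\|\le\frac{8D}{N+3}+\frac43e.
$$
Take $F:=T-\widehat g_N$. Since $\|\widehat g_N-g\|\le\beta_N$, we may use $D=7B$ and $e=19\beta_N$. Therefore
$$
\|Z_N-Ng\|\le\big(6+7+\tfrac{19}3\big)B\le20B,\qquad
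\|TZ_N-Z_N-g\|\le\big(56+\tfrac{76}3+1\big)\beta_N\le83\beta_N.
$$
Lemma D.1(ii), with $t=N$, gives the loss bound.

Finally, the conditions in (a) and (b) hold for all large indices, and both loss bounds tend to zero. Since $\Pi_D$ is finite, they eventually fall below the smallest positive loss of any controller. This proves Theorem 5.1. ∎

## E Proof of Proposition 5.2: rates and sharpness

*Part (A).* Compare $T^j0$ with $h+jg$, and $x_j$ with $h+jg/2$. Nonexpansiveness gives
$$
\|T^j0-jg\|\le2\|h\|+\sum_{l<j}\omega_h(l),\qquad
\|x_j-\tfrac j2g\|\le2\|h\|+\tfrac12\sum_{l<j}\omega_h(l/2).
$$
Summing the assumed bound proves the claim.

*Part (B).* By [1, Proposition 5.3(B) and Theorem 4.1], equation (2) has a solution $h$, and some feasible kernel $q$ satisfies $d(q)=g$. Since $T\le H_q$, fact (V2) gives $T^j0\le jg+O(1)$.

Let $\pi$ attain the maximum in (2), and put $v_l:=(g_l+R)^2$. For $p\in\mathcal U_{i,\pi(i)}$,
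$$
p^\top v-v_i=2(g_i+R)(p^\top g-g_i)+\sum_lp_l(g_l-g_i)^2.
$$
Both terms on the right are nonnegative. If $g_l=g_i$ throughout the support of $p$, then $p$ lies in the gain face, and so $r_{i,\pi(i)}+p^\top h\ge g_i+h_i$. For all other rows, the support gap bounds the last sum below by one positive constant. Hence $(g,h+cv)$ is a lower certificate for $\pi$ when $c$ is large. Lemma D.1(i) gives $T^j0\ge jg-O(1)$.

*Part (C).* The model has one action and states $(x,y,z)$ with rewards $(\frac12,-1,0)$. State $y$ moves to $x$, and $z$ is absorbing. The feasible rows $(1-u-v,u,v)$ at $x$ are those with Shannon entropy at least $\log2$. Its gain is $g=0$.

The row $(\frac12,\frac12,0)$ shows that $Th\le h$ for $h=(0,-1,0)$. Hence $T^j0\le\mathbf 1$.

For the lower bound, take a feasible row with $u>\frac12$, and let $H_2$ be the binary entropy. Then $1-v>\frac12$, and Pinsker's inequality gives
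$$
\log2\le H_2(v)+(1-v)H_2\Big(\frac u{1-v}\Big)\le v\log\frac ev+\log2-\big(u-\tfrac12\big)^2.
$$
For $M\ge1$, the tangent line at $v=M^{-2}$ gives $v\log(e/v)\le M^{-2}+2v\log M$. Thus
$$
u-\tfrac12\le\frac1M+\sqrt{2v\log M}\le vM+\frac{2+\log M}{2M}.
$$
This also holds when $u\le\frac12$. Therefore $f=-\frac{2+\log M}{2M}\mathbf 1$ and $h=(0,-1,M)$ form a lower certificate. With $M=\sqrt{N\log N}$, Lemma D.1(i) gives $T^j0\ge-O(\sqrt{N\log N})\mathbf 1$ for all $j\le2N$.

*Part (D).* Fix an integer $L\ge2$, and write $e_i$ for the point mass at state $i$. Use states $(c,H,W,Z)$. States $H$ and $Z$ are absorbing with rewards $1$ and $0$. State $W$ has reward $2$ and moves to $Z$. At $c$, one action stays at $c$ with reward $0$. The other has reward $-1$ and row set
$$
\operatorname{co}\{(1-L^{-2})e_c+L^{-2}e_H,\ e_W\}.
$$
Then $g=(0,1,0,0)$, and every action is active.

Algorithm 1 gives $x_k=(\xi_k,\,k/2,\,2-2^{1-k},\,0)$, where $\xi_0=0$ and $\xi_{k+1}=\xi_k+\gamma_k/2$. Here $\gamma_k$ is the displacement at $c$:
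$$
\gamma_k=\max\Big\{0,\ \min\Big\{\frac{k/2-\xi_k}{L^2}-1,\ 1-2^{1-k}-\xi_k\Big\}\Big\}.
$$
Thus $\gamma_k=0$ for $k\le2L^2$, and $0\le\gamma_{2L^2+j}\le j/(2L^2)$ for $j\ge0$. Summation gives $0\le\xi_l\le\frac14$ for all $l\le2L^2+L+1$.

At $k=2L^2+L$, it follows that $\gamma_k\ge1/(4L)$. Also $\|x_l-lg/2\|\le2$ for $l\le k+1$, so $0<\rho_k\le8/k\le4/L^2$. Hence $\gamma_k\ge\sqrt{\rho_k}/8$, and $\rho_k\to0$ as $L\to\infty$. ∎

## F Proof of Theorem 6.1: certified stopping

### F.1 Bellman evaluations do not suffice

*Step 1: a family of models.* Use states $(s,x,y,z)$. At $s$, the action *stay* loops with reward $-\frac16$, and the action *enter* moves to $x$ with reward $0$. State $y$ has reward $-1$ and moves to $x$. State $z$ is absorbing with reward $0$. State $x$ has reward $0$ and moves to $x,y,z$ with probabilities $1-u-v,\,u,\,v$. The pair $(u,v)$ ranges over one of the convex semialgebraic sets
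$$
U^0:=\big\{(u,v):0\le u\le\tfrac34,\ \ \max\{u-\tfrac12,0\}^2\le v\le\tfrac14\big\},
$$
$$
U^\varepsilon:=\operatorname{co}\big\{(u,v)\in U^0:u=0\text{ or }u\ge\tfrac12+\varepsilon\big\},\qquad0<\varepsilon\le\tfrac14.
$$
By [1, Theorem 4.1], any pair satisfying $g_i=\max_am_{ia}(g)$ and (2) identifies the optimal gain.

For $U^0$, such a pair is $g=(-\frac16,-\frac13,-\frac13,0)$ and $h=(0,0,-\frac23,0)$. Indeed, the gain face at $x$ is $\{v=0,\ 0\le u\le\frac12\}$, and the equations follow by substitution. Here *enter* has loss $\frac16$.

For $U^\varepsilon$, such a pair is $g=0$ and $h=(0,0,-1,\varepsilon^{-2})$. Indeed, $v\ge\varepsilon^2u$ on $U^\varepsilon$, with equality at the origin. Here *stay* has loss $\frac16$. In particular, all these models are solvable.

*Step 2: each query misses the difference.* Up to a constant, a query at $x$ minimizes some function $c_1u+c_2v$. If $c_1\ge0$, a minimizer over $U^0$ has $u=0$. If $c_1<0$ and $c_2\le0$, the point $(\frac34,\frac14)$ is a minimizer. If $c_1<0<c_2$, the best point with $u\le\frac12$ is $(\frac12,0)$, and $(\frac12+t,t^2)$ is strictly better for small $t>0$.

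In every case, some minimizer has $u=0$ or $u>\frac12$. The query therefore has the same answer for $U^0$ and for $U^\varepsilon$ once $\varepsilon$ is small enough.

*Step 3: couple the runs.* Suppose that an algorithm as in (a) exists, and run it on all these models with the same random seed. On $U^0$ it almost surely makes finitely many queries. By Step 2, its run on $U^\varepsilon$ is then identical for all small $\varepsilon$. It outputs *stay* on $U^0$ with probability at least $\frac23$. Hence it outputs *stay* on some $U^\varepsilon$ with probability above $\frac13$, contradicting its guarantee on that model. ∎

### F.2 A gain-face oracle suffices

*Step 1: the algorithm.* A gain-face query with $f=0$ evaluates $m_{ia}(h)$, so (6) can be tested. Interleave three enumerations:

- Test every $\pi\in\Pi_D$ and every rational pair $(f,h)$, and store the lower certificates found.
- Query every $(i,a)$ with $f=\mathbf 1_{S\setminus J}$, for each $J\subseteq S$ and each rational $h$, and store the returned rows.
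- Form every kernel $q$ whose row $q_{ia}$ is a rational convex combination of rows stored for $(i,a)$, and compute $d(q)$ by solving this finite MDP.

Stop when some stored certificate and kernel satisfy $d(q)\le f+\delta\mathbf 1$. Lemma D.1(i) gives $f\le g^\pi$. Since $q_{ia}\in\operatorname{co}\mathcal U_{ia}$, we have $T\le H_q$, and so $g\le d(q)$ by (V1) and (V2). The output is therefore correct. It remains to prove termination.

*Step 2: rational lower certificates.* By Theorem 5.1(a) and Lemma D.1(ii), there are a vector $x$ and a controller $\pi$ using only active actions such that $T^\pi x-x\ge g-\frac\delta8\mathbf 1$. Consider the convex cone
$$
\mathcal K:=\{f:\ p^\top f\ge f_i\text{ for all }i\in S,\ p\in\mathcal U_{i,\pi(i)}\}.
$$
It contains $g$ and all constant vectors, and it is closed under coordinatewise maxima.

Write $i\sim j$ if $f_i=f_j$ for every $f\in\mathcal K$. Let $E\supseteq\mathcal K$ be the space of vectors constant on each equivalence class. A convex set is not covered by finitely many hyperplanes unless one of them contains it. So some $f^0\in\mathcal K$ takes distinct values on distinct classes. The vectors $\max\{f^0,c\mathbf 1\}$, for $c\in\mathbb R$, belong to $\mathcal K$ and span $E$. Thus $\mathcal K$ has nonempty interior in $E$. Since $E$ has a rational basis, rational vectors are dense in $\mathcal K$.

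Choose a rational $f\in\mathcal K$ within $\frac\delta8$ of $g-\frac{3\delta}8\mathbf 1$, and a rational $h$ within $\frac\delta{16}$ of $x$. Then
$$
T^\pi h-h\ge g-\tfrac\delta4\mathbf 1\ge f\ge g-\tfrac\delta2\mathbf 1.
$$
The first enumeration eventually finds this certificate.

*Step 3: nearly optimal kernels.* By (V2), some feasible kernel $\bar q$ satisfies $d(\bar q)\le g+\frac\delta4\mathbf 1$. Fix $(i,a)$, and let $J$ be the support of $\bar q_{ia}$. The face $F_{ia}(\mathbf 1_{S\setminus J})$ consists exactly of the feasible rows supported in $J$.

The rows returned from this face minimize every rational linear objective over it. By separation, their closed convex hull contains $\bar q_{ia}$. Hence rational convex combinations of them converge to $\bar q_{ia}$, and eventually have support exactly $J$.

On stochastic matrices with a fixed support pattern, the recurrent classes are fixed. Their invariant distributions and absorption probabilities vary continuously, and so does the gain. Maximizing over the finite set $\Pi_D$ shows that $d(q)\to d(\bar q)$ along these approximations. The third enumeration therefore finds a kernel with
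$$
d(q)\le g+\tfrac\delta2\mathbf 1\le f+\delta\mathbf 1,
$$
and the algorithm stops. ∎
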